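# DOMINATION IN CENTRAL SIMILARITY PROXIMITY DIGRAPHS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Ceyhan and Priebe stated that the central similarity proximity digraph on $n$ independent uniform points in a triangle has domination number between 3 and 6 with probability tending to one. We prove this using only the area of a parallelogram, the union bound and the pigeonhole principle. The proof covers every density bounded away from zero and infinity on the triangle. A further short argument shows that, for these densities, the domination number equals 3 with probability tending to one.

## 1 Introduction

A proximity digraph records the relative positions of data points. Each point is assigned a region, and it sends an arc to every data point in that region. Such digraphs are related to the proximity graphs of Toussaint [8], and their small dominating sets serve as prototypes in classification. Priebe et al. [7] found the distribution of the domination number for a one-dimensional model. Ceyhan and Priebe [3] carried that model to a Delaunay triangle by means of the *central similarity proximity map*.

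We take the main result of [3] to be its limit theorem for the domination number $\gamma_n$ (Proposition 3.9 there). For independent uniform points in a triangle, it asserts that
$$P(3\le\gamma_n\le 6)\to1\quad\text{as } n\to\infty .$$
The proof is not printed in [3], which says that it uses the asymptotic joint density of the data points nearest to the three edges. We know of no complete published proof, although we have not been able to consult the dissertation [1]. The later report [2, Section 6.2] describes the distribution of the domination number for central similarity maps as an open problem. Limit laws for the related proportional-edge maps are in [4].

Our proof needs no distribution of extrema, no conditioning and no integration. It has three steps:

**S1** In barycentric coordinates, an arc is a coordinatewise inequality (Lemma 2.1).

**S2** The sets defined by the relevant inequalities are made of parallelograms (Lemma 2.2).

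**S3** With $\varepsilon=n^{-2/7}$, a set of area about $\varepsilon^3$ is very likely to contain a data point, and a set of area about $\varepsilon^4$ is very unlikely to. Both bounds follow (Theorem 4.1).

The main theorem depends on nothing else in the paper. The first step also gives brief proofs of the three statements labelled as theorems in [3], one of which needs a hypothesis on the support (Theorems 2.3 and 3.1). We then show that $P(\gamma_n=3)\to1$ for densities bounded away from zero and infinity (Theorem 4.2). Finally, we show that the upper bound conjectured in [3] for uniform data in dimension $d$ fails for $d\ge12$ (Proposition 5.1).

Two of our tools have precedents in this subject. Manukyan and Ceyhan [6] use barycentric coordinates to describe proximity catch digraphs. Ceyhan [2, Theorem 4.11] obtains a dominating point, for maps that allow it, by finding a data point in a fixed set of positive measure. Our upper bound applies this idea to six shrinking sets.

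## 2 Central Similarity Proximity Maps in Coordinates

Let $T$ be a closed, nondegenerate triangle with vertices $y_1,y_2,y_3$ and centroid $C_M$. Write $e_k$ for the edge opposite $y_k$. The *edge region* $R_k$ is the convex hull of $e_k$ and $C_M$. For $x\in R_k$, the *central similarity proximity region* is
$$N_{CS}(x):=x+\frac{d(x,e_k)}{d(C_M,e_k)}\,(T-C_M).$$
This is the scaled copy of $T$ with centroid $x$ and one side on $e_k$ (see [3] and [5, Section 3.1]). We say that $x$ *catches* $z$ if $z\in N_{CS}(x)$. In particular, every point catches itself.

Let $\mathcal X_n$ consist of $n$ independent *data points* with distribution $F$ on $T$. The *domination number* $\gamma_n$ is the least number of data points that together catch all of $\mathcal X_n$. The *$\Gamma_1$-region* of a set $Q\subseteq T$ is $\Gamma_1(Q):=\{x\in T: Q\subseteq N_{CS}(x)\}$. We normalize the area $A(\cdot)$ so that $A(T)=1$.

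We identify $x\in T$ with its barycentric coordinates $(x_1,x_2,x_3)$. Thus $x=\sum_i x_iy_i$, with $x_i\ge0$ and $\sum_i x_i=1$. Inequalities between vectors are coordinatewise. Define
$$u(x):=(x_1-m,\;x_2-m,\;x_3-m),\qquad\text{where } m=\min_i x_i .$$
Since $3C_M=y_1+y_2+y_3$, we can write $x$ as the convex combination
$$x=3m\,C_M+\sum_i u_i(x)\,y_i. \tag{1}$$

**Lemma 2.1.** *For $x,z\in T$, the point $x$ catches $z$ if and only if $u(x)\le z$. Moreover, $R_k=\{x\in T:u_k(x)=0\}$.*

*Proof.* If $u_k(x)=0$, then $x\in R_k$ by (1). Conversely, the $k$th coordinate is minimal at each vertex of $R_k$, and hence throughout $R_k$.

Distance to $e_k$ is proportional to the $k$th coordinate, so the scaling ratio in $N_{CS}(x)$ is $3m$. The points of $N_{CS}(x)$ therefore have coordinates $u(x)+3mw$ with $w\in T$. Here $3mw$ runs over all nonnegative vectors with sum $3m=1-\sum_i u_i(x)$, which proves the claim. ∎

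For $i\ne j$, numbers $s,t$ and a vector $a=(a_1,a_2,a_3)$, put
$$Z_{ij}(s,t):=\{z\in T: z_i\le s,\ z_j\le t\},\qquad U(a):=\{x\in T:u(x)\le a\}.$$
By Lemma 2.1, every point of $U(a)$ catches every $z\in T$ with $z\ge a$.

**Lemma 2.2.** *For $s,t,a_1,a_2,a_3\in[0,1/3]$,*
$$A(Z_{ij}(s,t))=2st,\qquad A(U(a))=\tfrac23\,(a_1a_2+a_1a_3+a_2a_3).$$

*Proof.* The set $Z_{ij}(s,t)$ is the parallelogram at the third vertex spanned by fractions $s$ and $t$ of the two sides there. It therefore fills the fraction $2st$ of the triangle.

Let $\{i,j,k\}=\{1,2,3\}$. By (1), on $R_k$ the functions $u_i,u_j$ are two of the barycentric coordinates of the triangle $R_k$, while $u_k=0$. So $U(a)$ fills the fraction $2a_ia_j$ of $R_k$. Since $A(R_k)=1/3$, summing over $k$ gives the second formula. ∎

Geometry invariance [3, Theorem 2.1] is an immediate consequence of Lemma 2.1. A reduction to the equilateral triangle by explicit transformations is given in [2, Section 5].

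**Theorem 2.3.** *Let $F$ be uniform on $T$ and let $X\sim F$. The distributions of $\gamma_n$ and of the normalized areas of $N_{CS}(X)$, $\Gamma_1(\{X\})$ and $\Gamma_1(\mathcal X_n)$ are the same for all triangles $T$.*

*Proof.* Barycentric coordinates map $T$ affinely onto one fixed triangle, so they preserve normalized area and uniformity. All four quantities are defined through the catching relation, and its coordinate form $u(x)\le z$ does not involve the vertices of $T$. ∎

## 3 $\Gamma_1$-Regions

For a finite nonempty set $Q\subset T$, let $\mu_i(Q):=\min_{z\in Q}z_i$. Lemma 2.1 gives
$$\Gamma_1(Q)=U(\mu(Q)). \tag{2}$$
This formula yields Theorems 3.3 and 3.6 of [3]. The latter is stated there for every $F$, but it needs the support condition below, which uniform data satisfy. Related statements for general proximity maps are in [2, Section 4].

**Theorem 3.1.** *Adding points to $Q$ cannot enlarge $\Gamma_1(Q)$. Further, let $F$ be any distribution on $T$, and allow any dependence between the samples $\mathcal X_n$ for different $n$. Then $\Gamma_1(\mathcal X_n)\to\{C_M\}$ a.s. in Hausdorff distance if and only if the support of $F$ meets all three closed edges.*

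*Proof.* Adding points can only decrease $\mu(Q)$, so the first claim follows from (2). Also $C_M\in\Gamma_1(Q)$, because $u(C_M)=0$.

Suppose that the support meets every edge. For each $i$ and each $\delta>0$, the probabilities $P(\mu_i(\mathcal X_n)>\delta)=F(\{z:z_i>\delta\})^n$ are summable. By the Borel–Cantelli lemma, $\mu(\mathcal X_n)\to0$ a.s. Since (1) gives $x-C_M=\sum_i u_i(x)(y_i-C_M)$, convergence follows from (2).

Suppose instead that the support misses $e_i$. By compactness there is $\delta\in(0,1)$ such that a.s. $\mu_i(\mathcal X_n)\ge\delta$ for all $n$. By (2), every $\Gamma_1(\mathcal X_n)$ then contains $C_M+\delta(y_i-C_M)$. ∎

## 4 The Domination Number

Let $\mathcal F_B$ be the class of distributions $F$ on $T$ for which there are constants $0<c\le C<\infty$ with
$$c\,A(B)\le F(B)\le C\,A(B)\quad\text{for all Borel sets } B\subseteq T .$$
This class contains the uniform distribution, which is the standing assumption in [3]. Some restriction on $F$ is necessary. If all coordinates of all data points are at least $1/4$, then $u_i(x)\le 1/4\le z_i$ for any two data points $x,z$, so $\gamma_n=1$.

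Call a set *occupied* if it contains a data point, and *vacant* otherwise. We now prove the main theorem.

**Theorem 4.1.** *If $F\in\mathcal F_B$, then $P(3\le\gamma_n\le6)\to1$ as $n\to\infty$.*

*Proof.* Put $\varepsilon=n^{-2/7}$, so that $n\varepsilon^3\to\infty$ and $n\varepsilon^4\to0$. Take $n$ large enough that $\varepsilon\le1/3$. A set $B$ is vacant with probability at most $e^{-nF(B)}$, and occupied with probability at most $nF(B)$. By Lemma 2.2, the sets in (a) below have area at least $\frac23\varepsilon^3$, and those in (b) have area at most $2\varepsilon^4$. Hence, with probability tending to one, the following hold for every ordering of the three coordinates:

(a) $U(0,\varepsilon^2,\frac13)$, $Z_{12}(\varepsilon^3,\frac13)$ and $Z_{12}(\varepsilon^2,\varepsilon)$ are occupied;

(b) $Z_{12}(\varepsilon^2,\varepsilon^2)$, $U(\varepsilon^3,\varepsilon^3,\varepsilon)$ and $U(\varepsilon^2,\varepsilon^2,\varepsilon^2)$ are vacant.

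We deduce both bounds from (a), (b) and Lemma 2.1.

*Upper bound.* For each of the six permutations $a$ of $(0,\varepsilon^2,\frac13)$, choose a data point in $U(a)$. Any data point $z$ has largest coordinate at least $\frac13$, and its middle coordinate exceeds $\varepsilon^2$ by (b). Thus $z\ge a$ for one of the six vectors $a$, and the point chosen in $U(a)$ catches $z$.

*Lower bound.* Suppose that two data points $x,x'$, possibly equal, catch all the data. For each $i$, some data point has $i$th coordinate at most $\varepsilon^3$ by (a), so
$$u_i(x)\le\varepsilon^3\quad\text{or}\quad u_i(x')\le\varepsilon^3. \tag{3}$$
One of the two points serves for two of the three indices, say $u_1(x),u_2(x)\le\varepsilon^3$. Then $u_3(x)>\varepsilon$ by (b), and so $u_3(x')\le\varepsilon^3$ by (3).

Because $u_3(x)>\varepsilon$, the point $x$ catches nothing in the occupied sets $Z_{13}(\varepsilon^2,\varepsilon)$ and $Z_{23}(\varepsilon^2,\varepsilon)$. So $x'$ catches a point in each, which gives $u_1(x'),u_2(x')\le\varepsilon^2$. Hence $x'\in U(\varepsilon^2,\varepsilon^2,\varepsilon^2)$, contradicting (b). ∎

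The same two lemmas determine the limit exactly. We describe a choice of three points that succeeds with probability bounded away from zero, and we try it at many scales. The usual Poisson approximation, written out below, shows that the attempts are asymptotically independent.

**Theorem 4.2.** *If $F\in\mathcal F_B$, then $P(\gamma_n=3)\to1$ as $n\to\infty$.*

*Proof.* For $s,t\in(0,1/3]$, let $E(s,t)$ be the event that

- $U(0,s,t)$, $U(t,0,s)$ and $U(s,t,0)$ are occupied, and
- $Z_{12}(t,s)$, $Z_{23}(t,s)$ and $Z_{31}(t,s)$ are vacant.

On this event, choose a data point in each of the three $U$-sets, and let $z$ be any data point. By cyclic symmetry we may assume $z_3\ge1/3$. Since $Z_{12}(t,s)$ is vacant, either $z_2>s$ or $z_1>t$. Accordingly $z\ge(0,s,t)$ or $z\ge(t,0,s)$, so a chosen point catches $z$. Thus $E(s,t)$ implies $\gamma_n\le3$.

Fix $K$ and distinct numbers $\alpha_1,\dots,\alpha_K\in(0,1)$. Put $s_k=n^{-\alpha_k}$ and $t_k=n^{\alpha_k-1}$. For large $n$, the events $E(s_k,t_k)$ involve $6K$ sets, each of area $2/(3n)$ or $2/n$.

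Any two of these sets meet in area $o(1/n)$. Indeed, the $U$-sets shrink to $C_M$, and their three types lie in different edge regions. The three types of $Z$-sets shrink to different vertices. Two sets of the same type, with indices $k\ne l$, meet in the set of that type with parameters $\min(s_k,s_l)$ and $\min(t_k,t_l)$. The product of these parameters is $n^{-1-|\alpha_k-\alpha_l|}$.

Consequently, for each subfamily $\mathcal B$ of the $6K$ sets,
$$P(\text{all sets in }\mathcal B\text{ are vacant})=\Big(1-\sum_{B\in\mathcal B}F(B)+o(1/n)\Big)^n=\prod_{B\in\mathcal B}e^{-nF(B)}+o(1).$$
Compare this with the model in which the sets $B$ are vacant independently, with probabilities $e^{-nF(B)}$. By inclusion–exclusion, each of the $2^{6K}$ patterns of vacant and occupied sets has the same probability as in that model, up to $o(1)$. In that model the $K$ events are independent, and each has probability at least
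$$p:=(1-e^{-2c/3})^3e^{-6C}>0 .$$
Hence $\limsup_n P(\gamma_n>3)\le(1-p)^K$. Letting $K\to\infty$ and applying the lower bound of Theorem 4.1 completes the proof. ∎

## 5 Higher Dimensions

Replacing $T$ by a $d$-simplex, and edges by facets, defines the domination number $\gamma_n(d)$. Ceyhan and Priebe [3, Section 5] conjectured that $d+1\le\gamma_n(d)\le d(d+1)$ with probability tending to one. Our method shows that the conjectured upper bound fails in large dimensions.

**Proposition 5.1.** *Fix integers $d\ge2$ and $1\le r\le d-1$. For independent uniform points in a $d$-simplex,*
$$P\left(\gamma_n(d)\ge\frac1{r+1}\binom{d+1}{r}\right)\to1\quad\text{as }n\to\infty .$$
*In particular, $P(\gamma_n(d)>d(d+1))\to1$ for every $d\ge12$.*

*Proof.* Identity (1) and Lemma 2.1 hold with $d+1$ in place of $3$, by the same proofs. Any $d$ barycentric coordinates of a uniform point in a $d$-simplex are uniformly distributed on $\{w\ge0:\sum_i w_i\le1\}$. This set lies between the cubes $[0,1/d]^d$ and $[0,1]^d$. So, for $q\le d$, the probability that $q$ prescribed coordinates are all at most $\delta$ has exact order $\delta^q$ as $\delta\to0$.

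Put $\delta=n^{-2/(2r+1)}$, so that $n\delta^r\to\infty$ and $n\delta^{r+1}\to0$. Let $J(x):=\{i:u_i(x)\le\delta\}$. On each simplex $R_k$, the functions $u_i$ with $i\ne k$ are $d$ of its barycentric coordinates. Hence the set $\{x:|J(x)|\ge r+2\}$ has probability $O(\delta^{r+1})$. Therefore, with probability tending to one:

- every data point $x$ has $|J(x)|\le r+1$;
- for every set $I$ of $r$ indices, some data point $z$ has $z_i\le\delta$ for all $i\in I$.

A point $x$ that catches such a $z$ satisfies $I\subseteq J(x)$. Each data point can thus serve at most $r+1$ of the $\binom{d+1}{r}$ sets $I$, which proves the bound.

For $r=6$, the bound equals $d(d+1)\cdot(d-1)(d-2)(d-3)(d-4)/5040$. This exceeds $d(d+1)$ for $d\ge12$, since $11\cdot10\cdot9\cdot8=7920$. ∎
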